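\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{Higher-Order Integrated Fourier Features\\ for Learning Gaussian Processes at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated Fourier features reduce $N$ observations to $M$ precomputed features, from which a Gaussian process log marginal likelihood can be approximated in $O(M^3)$ time for any hyperparameters. For spectral tail exponent $q$, Cheema and Rasmussen give the guarantee $M\in O(N^{(q+3)/(2q)})$, and the best bounds for standard sparse variational inference give $N^{1/q}$. We construct a higher-order objective with the same costs in terms of $M$, and prove that $M\in O(N^{1/(q+1)+\eta})$ suffices for every $\eta>0$. The objective is a lower bound on the log marginal likelihood. Its guarantee holds for arbitrary inputs in a box, needs no model for the observations, and is simultaneous over a nonparametric class of smooth spectral densities which includes the Mat\'ern family. We also prove two lower bounds. No precomputed summary of any kind achieves a smaller exponent over this class. And no objective built from linear features and the norm of the observations achieves an exponent below $\min\{1,2/(2q+1)\}$, even for a single Mat\'ern kernel.
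\end{abstract}

\section{Introduction}

Learning the hyperparameters of a Gaussian process (GP) requires many evaluations of the log marginal likelihood $\Lcal$, each at $O(N^3)$ cost for $N$ observations. Sparse variational regression with $M$ features lowers this to $O(NM^2)$ \citep{titsias2009}. If the features do not change with the hyperparameters, the $O(NM^2)$ work is needed only once. The data can then be set aside, and each evaluation takes $O(M^3)$ time and $O(M^2)$ memory.

The integrated Fourier features (IFF) of \citet{cheema2024} achieve this for a wide range of stationary kernels on $\R^D$. Suppose that the spectral mass beyond frequency $\rho$ is $O(\rho^{-qD})$; for the Mat\'ern-$\nu$ kernel, $q=2\nu/D$. Their main theorem states that, for observations drawn from the model, their objective falls short of $\Lcal$ by less than $\Delta$, with probability $1-\delta$, using
\begin{equation}\label{eq:old}
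M\in O\Big(\big(N/\Delta\delta\big)^{\frac{q+3}{2q}}\Big)
\end{equation}
features. This is sublinear only when $q>3$, which leaves out the Mat\'ern-1/2, 3/2 and 5/2 kernels in the plane.

In this work we improve \eqref{eq:old} to
\[
M\in O\Big(N^{\frac1{q+1}}\big(N/\Delta\delta\big)^{\eta}\Big)\qquad\text{for every }\eta>0,
\]
which is sublinear for every $q>0$, and we show that the exponent $1/(q+1)$ is optimal. To get there we extend the objective, so that a small number of its features are quadratic in the observations. We prove that some such extension is unavoidable. Table~\ref{tab:rates} compares the rates.

Sections~\ref{sec:background} and~\ref{sec:related} cover background and earlier work. Section~\ref{sec:method} gives the construction, with the convergence theorem in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Our contributions are the following.
\begin{itemize}
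\item We give a closed-form lower bound on $\Lcal$ which attains the rate above, uniformly over hyperparameters, with $O(NM^2)$ precomputation, $O(M^2)$ memory and $O(M^3)$ time per evaluation (Theorem~\ref{thm:main}).
\item We show that any summary of the observations with the same guarantee needs $N^{1/(q+1)-o(1)}$ bits (Theorem~\ref{thm:bits}).
\item We show that linear features, including all those of low-rank and sparse variational approximations, must be polynomially more numerous (Theorem~\ref{thm:linear}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Exponent of $N$ in the number of features at fixed accuracy, up to an arbitrarily small excess. The last three columns are for Mat\'ern kernels with $D=2$.}
\label{tab:rates}
\vspace{2mm}
\begin{tabular}{lcccc}
\toprule
 & General & $\nu=1/2$ & $\nu=3/2$ & $\nu=5/2$\\
\midrule
IFF \citep{cheema2024} & $(q+3)/(2q)$ & $7/2$ & $3/2$ & $11/10$\\
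Eigenfunction features \citep{burt2019} & $1/q$ & $2$ & $2/3$ & $2/5$\\
Lower bound for linear features (Theorem~\ref{thm:linear}) & $\min\{1,2/(2q+1)\}$ & $1$ & $1/2$ & $1/3$\\
This work (Theorems~\ref{thm:main} and~\ref{thm:bits}) & $1/(q+1)$ & $2/3$ & $2/5$ & $2/7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

We write $|\cdot|$ for the maximum norm on $\R^D$, $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. The regression model is
\begin{equation}\label{eq:model}
f\sim\mathcal{GP}(0,k),\qquad y_n=f(x_n)+\rho_n,\qquad \rho_n\sim\mathcal N(0,\sigma^2)\text{ independently},
\end{equation}
where $k(\tau)=\int s(\xi)e^{i2\pi\xi^\top\tau}d\xi$ for an even spectral density $s\ge0$. With $K=[k(x_n-x_{n'})]_{n,n'}$, the log marginal likelihood is
\[
\Lcal=\Lcal(K)=\log\mathcal N(y\mid0,K+\sigma^2I).
\]

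Let $\mathfrak f=[f(x_n)]_n$, and take as inducing variables $u=U^\top\mathfrak f$, where $U\in\R^{N\times m}$ has orthonormal columns. Define
\begin{equation}\label{eq:FT}
S=\sigma^{-2}K,\qquad \tilde y=y/\sigma,\qquad F=SU(U^\top SU)^{-1/2},\qquad T=S-FF^\top,
\end{equation}
using a pseudo-inverse if necessary. Then $\sigma^2T$ is the covariance of $\mathfrak f$ given $u$, and
\begin{equation}\label{eq:schur}
v^\top Tv=\min_a\,(v-Ua)^\top S(v-Ua)\ge0 .
\end{equation}
For a positive definite matrix $\Pi$, put
\begin{equation}\label{eq:Psi}
\Psi(\Pi)=\log\det(I+F^\top\Pi F)+\min_a\big\{\|a\|^2+(\tilde y-Fa)^\top\Pi(\tilde y-Fa)\big\}.
\end{equation}
The minimum equals $\tilde y^\top\Pi\tilde y-\tilde y^\top\Pi F(I+F^\top\Pi F)^{-1}F^\top\Pi\tilde y$. Applying the determinant lemma and the Woodbury identity to $I+S=(I+T)+FF^\top$ gives
\begin{equation}\label{eq:exact}
-2\Lcal=N\log2\pi\sigma^2+\log\det(I+T)+\Psi\big((I+T)^{-1}\big).
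\end{equation}
The collapsed variational bound of \citet{titsias2009} replaces $\log\det(I+T)$ by $\tr T$ and $(I+T)^{-1}$ by $I$. Under \eqref{eq:model}, its expected gap lies between $\frac12\tr T$ and $\tr T$ \citep{burt2020}. The IFF objective is a numerical approximation of the same bound, for inducing variables which average the Fourier transform of $f$ over the cells of a regular grid.

\section{Related Work}\label{sec:related}

\paragraph{Sparse variational methods}
With eigenfunction features, $\tr T$ is of order $NM^{-q}$, which gives the exponent $1/q$ \citep{burt2019,burt2020}. \citet{daskalakis2022} prove a related bound for truncated Mercer expansions. The smaller number $N^{1/(q+1)}$ is the effective dimension of the regression problem. It is known to suffice for optimal posterior contraction \citep{nieman2022}, but contraction does not require an accurate value of $\Lcal$. Tighter objectives are given by \citet{shi2020}, \citet{artemev2021}, \citet{titsias2025} and \citet{bui2025}. All of these return to the full data whenever the hyperparameters change.

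\paragraph{Fourier features}
Besides IFF, precomputation is used by variational Fourier features \citep{hensman2018}, Gauss--Legendre features \citep{shustin2022} and equispaced Fourier features \citep{greengard2025}. For the last of these, \citet{barnett2024} prove a uniform Mat\'ern kernel error of order $M^{-q}$, up to logarithms. Each of these methods sees $y$ only through linear features and $\|y\|^2$. \citet{stein2014} and \citet{burt2020} use the discarded eigenvalues to bound the KL divergence of low-rank approximations from below. Theorem~\ref{thm:linear} extends this kind of obstruction to arbitrary functions of the features.

\paragraph{Fast linear algebra}
Sparse factorisations \citep{schafer2021} and preconditioned stochastic estimators \citep{wenger2022} cost at least $N$ operations per evaluation. Our construction borrows several ideas from this wider literature.
\begin{enumerate}
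\item Keeping the residual of a low-rank approximation appears in \citet{sang2012} and \citet{shi2020}.
\item Expanding a log determinant in traces which are computed once appears in \citet{barry1999}.
\item Writing a parametrised matrix as a combination of fixed matrices is standard in reduced basis methods \citep{barrault2004}, and \citet{kressner2020} apply it to covariance kernels.
\item Splitting a kernel into scales, with a short plane-wave expansion between neighbouring cells at each scale, follows \citet{brandt1990} and especially \citet{jiang2025}. Our trace computation is a simple case of hierarchical matrix arithmetic \citep{hackbusch1999}.
\item Our sampling of high frequencies uses the ridge leverage argument of \citet{avron2017}.
\end{enumerate}
To our knowledge, the resulting feature count and both lower bounds are new.

\section{Higher-Order Integrated Fourier Features}\label{sec:method}

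The collapsed bound is accurate when the \emph{trace} of $T$ is small. We first modify it so that only the \emph{largest eigenvalue} of $T$ has to be small. For odd $p$, define
\begin{equation}\label{eq:Fp}
-2\F_p(K)=N\log2\pi\sigma^2+\sum_{i=1}^p\frac{(-1)^{i+1}}{i}\tr T^i+\Psi(\Pi_p),\qquad \Pi_p=\sum_{i=0}^{p-1}(-T)^i .
\end{equation}
The case $p=1$ is the collapsed bound. It remains to choose $U$ and to make \eqref{eq:Fp} precomputable.

\paragraph{Inducing variables}
Let $\bar s$ be an integrable upper bound for the spectral densities of interest, and let $R,n$ be positive integers. Let $\Omega$ consist of the grid $\frac1{16}\mathbb Z^D\cap[-2R,2R]^D$ and $n$ independent draws from the density proportional to $\bar s(\xi)1\{|\xi|>R\}$. (The draws are omitted if this function has no mass.) The columns of $U$ are an orthonormal basis for the span of the vectors $[\cos2\pi z^\top x_i]_{i\le N}$ and $[\sin2\pi z^\top x_i]_{i\le N}$, $z\in\Omega$.

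\paragraph{Frequency cells}
As in IFF, we represent $s$ by one value per frequency cell. Here the cells widen in proportion to their frequency, so that very few are needed. Fix a smooth even $\chi:\R^D\to[0,1]$ which is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$, and let $\psi(\xi)=\chi(\xi)-\chi(2\xi)$. Given positive integers $B,L$, define for each level $\ell\in\{-L,\dots,L\}$
\[
\varepsilon_\ell=2^\ell/B,\qquad h_\ell=1/(4\varepsilon_\ell).
\]
Tile the input space with half-open cubes of side $h_\ell$, and write $x\sim_\ell x'$ if the cubes containing $x$ and $x'$ coincide or touch. Enumerate by $j=1,\dots,J$ the pairs $(\ell,z)$ with $z\in\varepsilon_\ell\mathbb Z^D$ and $|z|\le2^{\ell+1}$, so that $J=(2L+1)(4B+1)^D$. Set
\[
w_j=\varepsilon_\ell^D\,\psi(2^{-\ell}z)\,s(z),\qquad [K_j]_{ii'}=1\{x_i\sim_\ell x_{i'}\}\cos2\pi z^\top(x_i-x_{i'}).
\]
The indicator removes the periodic copies which wide cells would otherwise create. With a small jitter $\zeta>0$, put $K_0=I$, $w_0=2\zeta$ and $\hat K=\sum_{j=0}^Jw_jK_j$. Our objective is
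\begin{equation}\label{eq:obj}
\FF=\F_p(\hat K)-\tfrac32\zeta\|y\|^2 .
\end{equation}

\paragraph{Features}
There are $W=(J+1)^{p+1}$ products $P=K_{j_1}\cdots K_{j_{p+1}}$. Since $K_0=I$, they include all shorter products. The features are
\begin{equation}\label{eq:features}
U^\top Py\qquad\text{and}\qquad y^\top Py .
\end{equation}
None of them depends on $s$ or $\sigma$. We count every scalar in \eqref{eq:features}, and so take $M=(2\,\#\Omega+1)W$. We also store $U^\top PU$ and $\tr P$, which do not involve $y$.

\subsection{Convergence}\label{sec:conv}

Let $\Scal$ be a class of spectral densities. We make the following assumptions.

\paragraph{A1} Every $s\in\Scal$ satisfies $s\le\bar s$, where, for some $\beta,q>0$ and all $\rho>0$,
\[
\int\bar s(\xi)\,d\xi\le\beta,\qquad\int_{|\xi|>\rho}\bar s(\xi)\,d\xi\le\beta\rho^{-qD}.
\]

\paragraph{A2} Every $s\in\Scal$ is smooth away from the origin. For each $r\ge0$ there is a constant $\beta_r$, common to the class, such that all partial derivatives of $s$ of order $r$ are at most $\beta_r|\xi|^{-r}$ in magnitude.

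\paragraph{A3} The inputs lie in $[0,1]^D$, and $\sigma\ge1$. Any bounded domain and any positive lower limit on the noise reduce to this by rescaling.

\medskip
For a single kernel, A1 is the tail assumption of \citet{cheema2024}, in the form in which their proof uses it. They do not list bounded inputs, but the error in their covariance lemma grows with $|x|$. Assumption A2 replaces their two derivative conditions. Both A1 and A2 hold for Mat\'ern kernels whose variance, lengthscale matrix and smoothness range over a compact set, with $q=2\nu_{\min}/D$. For compact families of squared exponential or spectral mixture kernels, they hold for every $q$.

We need three lemmas, which are proved in Appendix~\ref{app:conv}.

\begin{lemma}\label{lem:order}
For any $K\succeq0$, any $y$ and odd $p$, we have $\F_p(K)\le\Lcal(K)$. If also $\sigma\ge1$ and $v^\top Kv\le\gamma\le1$ for all unit vectors $v$ with $U^\top v=0$, then
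\[
\Lcal(K)-\F_p(K)\le\gamma^p(N+\|y\|^2).
\]
\end{lemma}

\begin{lemma}\label{lem:freq}
Assume A1 and A3. Let $\lambda>0$ and $n\ge8(1+\beta NR^{-qD}/\lambda)\log(2N/\delta)$. With probability at least $1-\delta/2$, for all $s\in\Scal$ and all unit vectors $v$ with $U^\top v=0$,
\[
v^\top Kv\le\lambda+\beta N4^{D-16R}.
\]
\end{lemma}

\begin{lemma}\label{lem:cells}
Assume A1 and A2. For each integer $r>D$ there is a constant $C_r$ such that, for all $s\in\Scal$ and all inputs,
\[
\Big\|K-\sum_{j=1}^Jw_jK_j\Big\|\le C_rN\big(2^{-LD\min\{1,q\}}+2^{LD}B^{-r}\big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume A1--A3 and fix $\eta,\bar v>0$. For all $N$ and all $\Delta,\delta\in(0,1]$, the approximation parameters can be chosen so that
\[
M\le C\,N^{\frac1{q+1}}\Big(\frac N{\Delta\delta}\Big)^{\eta}
\]
and the following hold for all inputs.
\begin{enumerate}
\item[(a)] $\FF\le\Lcal$ for every $y$, every $s\in\Scal$, every $\sigma\ge1$ and every draw of $\Omega$.
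\item[(b)] For any fixed or random $y$ with $\E\|y\|^2\le\bar vN$,
\[
\PP\Big[\sup_{s\in\Scal,\ \sigma\ge1}(\Lcal-\FF)\ge\Delta\Big]\le\delta .
\]
\item[(c)] Given $\Omega$, the precomputation takes $O(NM^2)$ operations and leaves $O(M^2)$ stored numbers. Each evaluation of $\FF$ then takes $O(M^3)$ operations and at most $M$ point evaluations of $s$.
\end{enumerate}
The constants depend only on $\eta,\bar v,q,D$ and the constants in A1 and A2. Moreover, (a) and (b) hold for $\F_p(K)$ in place of $\FF$ under A1 and A3 alone.
\end{theorem}

Observations drawn from \eqref{eq:model} are covered by taking $\bar v=k(0)+\sigma^2$ for the generating kernel and noise. That kernel need not belong to the class.

\begin{proof}
Fix an odd $p\ge\max\{3,5/\eta\}$. Let $Z=\max\{Z_0,N/(\Delta\delta)\}$, where the constant $Z_0$ is large enough for the inequalities below. Set
\begin{equation}\label{eq:params}
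\begin{gathered}
\zeta=Z^{-3},\qquad\gamma=Z^{-3/p},\qquad
L=\Big\lceil\frac{5\log_2Z}{D\min\{1,q\}}\Big\rceil,\qquad B=\big\lceil Z^{\frac1{Dp(p+1)}}\big\rceil,\\
R=\big\lceil(N/\gamma)^{\frac1{D(q+1)}}\big\rceil,\qquad n=\big\lceil8(1+2\beta NR^{-qD}/\gamma)\log(2N/\delta)\big\rceil .
\end{gathered}
\end{equation}

\emph{Number of features.} Both $R^D$ and $NR^{-qD}/\gamma$ are $O((N/\gamma)^{1/(q+1)})$, so $\#\Omega\in O(N^{1/(q+1)}Z^{3/p}\log Z)$. Also $W\in O(Z^{1/p}\log^{p+1}Z)$. Hence $M\in O(N^{1/(q+1)}Z^{5/p})$, as required.

\emph{Replacing $K$ by $\hat K$.} Apply Lemma~\ref{lem:cells} with a fixed $r\ge5Dp(p+1)(1+1/\min\{1,q\})$. The error is $O(NZ^{-5})$, and so is at most $\zeta$. Therefore
\begin{equation}\label{eq:sandwich}
K+\zeta I\preceq\hat K\preceq K+3\zeta I .
\end{equation}
As $\sigma\ge1$, it follows that $K+\sigma^2I\preceq\hat K+\sigma^2I\preceq(1+3\zeta)(K+\sigma^2I)$. Passing from $K$ to $\hat K$ thus raises the log determinant by between $0$ and $3\zeta N$, and lowers the quadratic form by between $0$ and $3\zeta\|y\|^2$. That is,
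\begin{equation}\label{eq:perturb}
-\tfrac32\zeta\|y\|^2\le\Lcal(K)-\Lcal(\hat K)\le\tfrac32\zeta N .
\end{equation}
The left inequality and Lemma~\ref{lem:order}, applied to $\hat K$, prove (a).

\emph{The gap.} Since $R$ is at least a fixed positive power of $Z$, and $p\ge3$, we have $\beta N4^{D-16R}+3\zeta\le\gamma/2$. Take $\lambda=\gamma/2$ in Lemma~\ref{lem:freq}. On the event of that lemma, \eqref{eq:sandwich} gives $v^\top\hat Kv\le\gamma$ for all $s\in\Scal$ and all unit $v$ with $U^\top v=0$. Lemma~\ref{lem:order} and \eqref{eq:perturb} then give
\[
\Lcal-\FF\le\big(\gamma^p+\tfrac32\zeta\big)(N+\|y\|^2)=\tfrac52Z^{-3}(N+\|y\|^2)
\]
for all $y$, $s$ and $\sigma$ at once. The right side has expectation at most $\frac52(1+\bar v)Z^{-2}\Delta\delta\le\Delta\delta/2$. Markov's inequality and a union bound prove (b).

Part (c) is proved in Appendix~\ref{app:comp}. For the last claim, apply Lemmas~\ref{lem:order} and~\ref{lem:freq} directly to $K$; neither uses A2.
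\end{proof}

\begin{remark}
The guarantee is uniform, so it survives optimisation. With probability at least $1-\delta$, any maximiser of $\FF$ over $\Scal$ and $\sigma\ge1$ has a log marginal likelihood within $\Delta$ of the best available. For Mat\'ern kernels the number of features is $O(N^{D/(2\nu+D)+\eta})$, and this remains true when $\Delta$ and $\delta$ are any fixed negative powers of $N$.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}

We first allow the precomputation to be arbitrary. A \emph{$b$-bit summary} maps $y$ to a string in $\{0,1\}^b$, and then estimates $\Lcal$ from this string and $s$. Both stages may use the inputs, shared randomness independent of $y$, and unlimited computation.

\begin{theorem}\label{thm:bits}
For every $q>0$ and $D\ge1$ there are a class $\Scal$ satisfying A1 and A2, integers $m_N=N^{1/(q+1)-o(1)}$, and, for each large $N$, inputs in $[0,1]^D$ with the following property. Let $y$ follow \eqref{eq:model} with $\sigma=1$ and any generating kernel. Then any $b$-bit summary estimates $\Lcal$ to within $1$, simultaneously for all $s\in\Scal$ at $\sigma=1$, with probability at most $2^{b-2m_N}$.
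\end{theorem}

Our features can be rounded to $O(\log N)$ bits each when $\Delta$ and $\delta$ are fixed (Appendix~\ref{app:comp}). So the exponents in Theorems~\ref{thm:main} and~\ref{thm:bits} match. The next result shows that linear features cannot reach this exponent.

\begin{theorem}\label{thm:linear}
Fix $\sigma>0$ and a density $s$ which satisfies A1 and $s(\xi)\ge c_0(1+|\xi|)^{-D(q+1)}$ for some $c_0>0$. Suppose the inputs lie in $[0,1]^D$ and meet every open subcube of side $C_0N^{-1/D}$, and let $y$ follow \eqref{eq:model}. There is $c>0$ such that, for all large $N$, all
\[
M\le cN^{\min\{1,\,2/(2q+1)\}},
\]
every $A\in\R^{M\times N}$ and every measurable function $G$,
\[
\PP\big[\,|\Lcal-G(Ay,\|y\|^2)|\le1\,\big]\le\tfrac12 .
\]
\end{theorem}

Here $A$ and $G$ may depend on the kernel, the noise level and the inputs. By conditioning, they may also be random if they are independent of $y$. By the Woodbury identity, the theorem covers both objectives of \citet{cheema2024}, the collapsed bound with any inducing variables chosen without seeing $y$, and any such low-rank model with white noise. Since $1/(q+1)<\min\{1,2/(2q+1)\}$ for all $q>0$, Theorem~\ref{thm:main} improves on all of them by a power of $N$. Both lower bounds are proved in Appendix~\ref{app:lower}.

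\subsection{Choosing the approximation parameters}

\paragraph{Choosing $R$} The cutoff should lie a little beyond the frequency at which the signal falls below the noise, which is where $NR^{-D(q+1)}\approx1$. Further accuracy can then come from the order $p$, because the gap decays as $\gamma^p$.

\paragraph{Choosing $\varepsilon$} The inducing grid has a fixed spacing, set by the width of the domain. Unlike the spacing used to derive \eqref{eq:old}, it does not shrink as $N$ grows. We have not optimised the constant $1/16$.

\paragraph{Choosing $p$} A higher order allows fewer inducing variables but requires more products $P$. The choices in \eqref{eq:params} keep both excess factors below a small power of $N/(\Delta\delta)$.

\subsection{Limitations}

The results are asymptotic and assume exact arithmetic. The constant in Theorem~\ref{thm:main} grows rapidly as $\eta\to0$, and we make no claim about running times at practical sample sizes.

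Assumption A2 asks for more derivatives than \citet{cheema2024} do, although only finitely many are used for a given $\eta$. It excludes periodic kernels and tensor products of one-dimensional Mat\'ern kernels.

Theorem~\ref{thm:bits} concerns a whole class and unfavourable inputs. Smaller summaries can exist for smaller families: for a single kernel and noise level one could store $\Lcal$ itself, at the price of computing it. Finally, our results concern the learning objective, and we do not bound the error of predictions.

\section{Conclusions}

Over smooth spectral densities with tail exponent $q$, the number of precomputed features needed to learn a GP has exponent exactly $1/(q+1)$, that of the effective dimension. Linear features fall short of this rate. A higher-order collapsed bound, with a few quadratic features on widening frequency cells, attains it within the cost structure of IFF. It remains open whether the factor $N^\eta$ can be made polylogarithmic, and whether low orders such as $p=3$ are useful in practice.

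\appendix

\section{Computation}\label{app:comp}

We prove Theorem~\ref{thm:main}(c). Throughout, $p$ and $D$ are constants, and $m\le2\,\#\Omega$ is the number of columns of $U$.

\paragraph{Evaluation}
Compute the $J$ weights. Expanding the powers of $\hat K=\sum_jw_jK_j$ expresses
\[
U^\top\hat K^aU,\qquad U^\top\hat K^ay,\qquad y^\top\hat K^ay,\qquad\tr\hat K^a\qquad(0\le a\le p+1)
\]
as linear combinations of stored quantities, at cost $O(Wm^2)$. Now use \eqref{eq:FT} with $\hat K$ in place of $K$. The matrix $U^\top SU$ is invertible by \eqref{eq:sandwich}. A Cholesky factor may replace its square root, since the objective depends on $F$ only through $FF^\top$.

Let $V=[F,\tilde y]$ and $H_{a,b}=V^\top S^aT^bV$. The quantities above give $H_{a,0}$ for $a\le p-1$. From $S^aT^{b+1}=S^{a+1}T^b-S^aFF^\top T^b$ we obtain
\begin{align*}
H_{a,b+1}&=H_{a+1,b}-(V^\top S^aF)(F^\top T^bV),\\
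\tr(S^aT^{b+1})&=\tr(S^{a+1}T^b)-\tr(F^\top S^aT^bF).
\end{align*}
The matrices in the subtracted terms are blocks of $H_{a,0}$, $H_{0,b}$ and $H_{a,b}$. Induction on $b$ therefore gives $H_{a,b}$ for $a+b\le p-1$, and $\tr T^i$ for $i\le p$, in $O(m^3)$ operations. These determine $V^\top\Pi_pV$ and hence $\FF$. The total time is $O(Wm^2+m^3)\subseteq O(M^3)$, and the memory is $O(Wm^2)\subseteq O(M^2)$.

\paragraph{Precomputing the products}
Forming $U$ costs $O(N(\#\Omega)^2)$. At each level, sort the inputs into cubes in $O(N\log N)$ operations. For each occupied cube $c$, let $[X_\ell]_{ic}$ indicate that $x_i\in c$, and let $[Y_\ell]_{ic}$ indicate that the cube of $x_i$ equals or touches $c$. For $j=(\ell,z)$, let $E$ be the diagonal matrix of the values of $x\mapsto e^{i2\pi z^\top x}$ at the inputs. Then
\begin{equation}\label{eq:factor}
K_j=\tfrac12(EX_\ell)(Y_\ell^\top\bar E)+\tfrac12(\bar EX_\ell)(Y_\ell^\top E).
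\end{equation}
Each factor has at most $3^DN$ nonzero entries, so $K_j$ can be applied to a vector in $O(N)$ operations. All the matrices $[U,y]^\top P[U,y]$ therefore cost $O(WNm^2)$ in total.

\paragraph{Precomputing the traces}
Call the set of occupied cubes at level $\ell$ a \emph{layer} of size $h_\ell$, and the indexed set of inputs a layer of size $0$. Each layer has at most $N$ elements. Consider a matrix indexed by two layers, at least one of which consists of cubes. Call it \emph{$\kappa$-local} if an entry vanishes whenever the distance between its two indices exceeds $\kappa$ times the larger size. Each element of the layer of smaller (or equal) size then has at most $(2\kappa+3)^D$ nonzero entries.

Drop the identity factors from $P$; if nothing remains, the trace is $N$. By \eqref{eq:factor}, $\tr P$ is a combination of at most $2^{p+1}$ traces of cyclic products, each of at most $2p+2$ matrices which are $1$-local. In such a cycle, choose a layer of smallest size and multiply the two matrices which share it.

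If both are $\kappa$-local, this produces at most $N(2\kappa+3)^{2D}$ terms, which we merge by sorting. The product is $(2\kappa+1)$-local by the triangle inequality, because the eliminated layer was no larger than its two neighbours. The input layers are eliminated first, and their neighbours are layers of cubes, so no matrix between two input layers arises. After boundedly many steps one matrix remains, and we sum its diagonal. Each trace thus costs $O(N\log N)$. Since $\log N\in O(\#\Omega)$, the whole precomputation costs $O(NM^2)$.

\paragraph{Rounding}
The evaluation above expresses $\FF$ as a polynomial of degree two in the features \eqref{eq:features}. Its non-constant coefficients are bounded by a fixed power of $Z$, uniformly in $s$ and $\sigma\ge1$. Indeed, the weights and the stored matrices obey such a bound, there are boundedly many recursion steps, and the only matrices inverted are $U^\top\hat KU\succeq\zeta I$ and $I+F^\top\Pi_pF\succeq I$. When $\|y\|\le Z$, the features are also bounded by a power of $Z$. Keeping $O(\log Z)$ bits of each then changes $\FF$ by at most $1/Z$.

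\section{Convergence}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
For odd $p$ and $t\ge0$,
\[
\sum_{i=0}^{p-1}(-t)^i=\frac{1+t^p}{1+t},\qquad
\sum_{i=1}^p\frac{(-1)^{i+1}}it^i-\log(1+t)=\int_0^t\frac{u^p}{1+u}\,du\in[0,t^{p+1}].
\]
Apply these identities to the eigenvalues of $T\succeq0$. The trace sum in \eqref{eq:Fp} is at least $\log\det(I+T)$, and $\Pi_p\succeq(I+T)^{-1}$. Both terms of \eqref{eq:Psi} are increasing in $\Pi$, so comparison with \eqref{eq:exact} gives $\F_p\le\Lcal$.

Under the additional hypothesis, taking $a=U^\top v$ in \eqref{eq:schur} shows that $\|T\|\le\gamma$. The excess in the trace sum is then at most $N\gamma^p$, and $\Pi_p\preceq(1+\gamma^p)(I+T)^{-1}$. Multiplying $\Pi=(I+T)^{-1}$ by $1+\gamma^p$ raises the log determinant in \eqref{eq:Psi} by at most $m\gamma^p\le N\gamma^p$. It multiplies the minimum by at most $1+\gamma^p$, and that minimum is at most $\|\tilde y\|^2\le\|y\|^2$. Hence $2(\Lcal-\F_p)\le\gamma^p(2N+\|y\|^2)$.
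\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Let $e_\xi\in\mathbb C^N$ hold the values of $x\mapsto e^{i2\pi\xi^\top x}$ at the inputs. For a unit vector $v$ with $U^\top v=0$, we have $v^\top e_z=0$ for all $z\in\Omega$, and
\[
v^\top Kv=\int s(\xi)|v^\top e_\xi|^2d\xi\le\int\bar s(\xi)|v^\top e_\xi|^2d\xi .
\]

\emph{Low frequencies.} Let $|\xi|\le R$. In coordinate $d$, take the $a=16R$ consecutive grid points $t_0<\dots<t_{a-1}$ with $t_0\le\xi_d<t_1$. They lie in $[-2R,2R]$. For $x\in[0,1]$, interpolate $t\mapsto e^{i2\pi tx}$ by a polynomial at these points. By the Hermite--Genocchi formula, the error at $\xi_d$ is at most
\[
\frac{(2\pi)^a}{a!}\prod_{j<a}|\xi_d-t_j|\le\frac{(2\pi)^a}{a!}\,16^{-a}(a-1)!\le2^{-a}.
\]
The interpolation coefficients do not depend on $x$. Multiplying over coordinates shows that $e_\xi$ differs entrywise from a linear combination of grid vectors $e_z$ by at most $(1+2^{-a})^D-1\le2^{D-a}$. Therefore
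\begin{equation}\label{eq:low}
\int_{|\xi|\le R}\bar s(\xi)|v^\top e_\xi|^2d\xi\le\beta N4^{D-16R}.
\end{equation}
This uses only the orthogonality of $v$ to the grid vectors.

\emph{High frequencies.} Let $\mu=\int_{|\xi|>R}\bar s\le\beta R^{-qD}$, which we may assume is positive, and let $\Gamma=\int_{|\xi|>R}e_\xi e_\xi^*\,\bar s(\xi)\,d\xi$. For the sampled frequencies $\xi_1,\dots,\xi_n$, define
\[
X_j=(\Gamma+\lambda I)^{-1/2}(\mu e_{\xi_j}e_{\xi_j}^*+\lambda I)(\Gamma+\lambda I)^{-1/2}.
\]
The matrix Chernoff bound \citep[Theorem~1.1]{tropp2012} implies that the average of $n$ independent positive semidefinite $N\times N$ matrices, each with mean $I$ and norm at most $\varrho$, is $\succeq I/2$ except with probability at most $Ne^{-n/(8\varrho)}$. It applies to the $X_j$ with $\varrho=1+N\mu/\lambda$. So, with probability at least $1-\delta/2$,
\[
\frac\mu n\sum_je_{\xi_j}e_{\xi_j}^*+\lambda I\succeq\tfrac12(\Gamma+\lambda I).
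\]
Evaluating both sides at $v$ gives $v^\top\Gamma v\le\lambda$. Adding \eqref{eq:low} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $s_\ell(\xi)=s(\xi)\psi(2^{-\ell}\xi)$, and let $k_\ell$ be its kernel. The sum $\sum_{|\ell|\le L}\psi(2^{-\ell}\xi)$ lies in $[0,1]$ and equals $1$ for $2^{-L}\le|\xi|\le2^L$. By A1 and A2,
\[
\sup_\tau\Big|k(\tau)-\sum_{|\ell|\le L}k_\ell(\tau)\Big|\le\beta_02^{D(1-L)}+\beta2^{-LqD}.
\]
The function $s_\ell$ is smooth and supported in $2^{\ell-1}\le|\xi|\le2^{\ell+1}$. By A2, its derivatives of order $r$ are $O(2^{-\ell r})$. Integrating by parts $r$ times in the largest coordinate of $\tau$ gives
\begin{equation}\label{eq:decay}
|k_\ell(\tau)|\le C\,2^{\ell D}(2^\ell|\tau|)^{-r}.
\end{equation}

Take two inputs $x,x'$ and let $\tau=x-x'$. We compare $k_\ell(\tau)$ with the contribution of level $\ell$ to the corresponding entry of $\sum_{j\ge1}w_jK_j$. If $x\not\sim_\ell x'$, that contribution is zero and $|\tau|\ge h_\ell=2^{-\ell}B/4$. The error is then $O(2^{\ell D}B^{-r})$ by \eqref{eq:decay}. If $x\sim_\ell x'$, then $|\tau|\le1/(2\varepsilon_\ell)$, and by Poisson summation the contribution is
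\[
\varepsilon_\ell^D\sum_{z\in\varepsilon_\ell\mathbb Z^D}s_\ell(z)\cos2\pi z^\top\tau=\sum_{a\in\mathbb Z^D}k_\ell(\tau+a/\varepsilon_\ell).
\]
For $a\ne0$ we have $2^\ell|\tau+a/\varepsilon_\ell|\ge B|a|/2$. Since $r>D$, these terms also sum to $O(2^{\ell D}B^{-r})$. Finally, sum over $\ell$ and bound the operator norm by $N$ times the largest entry.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
We arrange the inputs in short chains of many types. For each type, a signed average of likelihood values reveals a statistic of the chains of that type alone, and these statistics cannot all be encoded in few bits.

\emph{Inputs.} Let $\Lambda=\log N$ and set
\[
g=\lceil e^{\sqrt\Lambda}\rceil,\quad r=\Big\lfloor\frac{\Lambda/(q+1)-\Lambda^{3/4}}{\log g}\Big\rfloor,\quad m_N=g^r,\quad H=(2r+1)^{r+1},\quad n_c=16H^2+2 .
\]
Then $r\in O(\sqrt\Lambda)$ and $m_N=N^{1/(q+1)}\exp(-\Lambda^{3/4}+O(\sqrt\Lambda))$. A \emph{type} is a vector $t\in\{1,\dots,g\}^r$. Define the lags
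\[
l_a(t)=(r+a-1)g+t_a\in(rg,2rg],\qquad a=1,\dots,r.
\]
The value of a lag determines both $a$ and $t_a$.

Divide $[0,1]^D$ into $Q^D$ equal cubes, where $Q=\lceil(m_Nn_c+1)^{1/D}\rceil$, and let $h=1/(5r^2gQ)$. A \emph{chain} of type $t$ consists of sites $0,\dots,r$ along the first axis. It starts at the lowest corner of a cube and has successive gaps $hl_1(t),\dots,hl_r(t)$. Place $n_c$ chains of each type, all in different cubes. Put $n_s=\lfloor N/((r+1)m_Nn_c)\rfloor$ inputs at every site, and put any remaining inputs at the lowest corner of an unused cube. All sites lie in $h\mathbb Z^D$. Two distinct sites are more than $2rgh$ apart unless they are consecutive in a chain.

\emph{Kernels.} Fix a smooth even $\phi$, supported in $(-1,1)^D$, with $\phi(0)=1$ and $\hat\phi\ge0$; a normalised self-convolution of an even bump will do. Let $e_1$ be the first unit vector. For a type $t$ and signs $\epsilon\in\{\pm1\}^r$, define
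\[
k_{t,\epsilon}(\tau)=\frac1{n_s}\sum_{a=1}^r\Big[2\phi(\tau/h)+\epsilon_a\phi\big(\tau/h-l_a(t)e_1\big)+\epsilon_a\phi\big(\tau/h+l_a(t)e_1\big)\Big].
\]
Its spectral density is
\[
s_{t,\epsilon}(\xi)=\frac{2h^D}{n_s}\,\hat\phi(h\xi)\sum_{a=1}^r\big(1+\epsilon_a\cos2\pi l_a(t)h\xi_1\big)\ge0 .
\]
The function $\hat\phi$ is Schwartz, and $1+h|\xi|\ge h(1+|\xi|)$. Hence each partial derivative of $s_{t,\epsilon}$ of order $j\ge0$ is bounded by
\[
C_j\,\frac{(rg)^{j+1}}{n_sh^{qD}}\,(1+|\xi|)^{-D(q+1)-j}.
\]
Both $h^{-D}$ and $N/n_s$ equal $m_N\exp(O(\sqrt\Lambda\log\Lambda))$. The fraction is therefore
\[
\exp\big(-(q+1)\Lambda^{3/4}+O_j(\sqrt\Lambda\log\Lambda)\big),
\]
which is bounded in $N$ for every $j$. Let $\Scal$ contain all these densities, for all large $N$. It satisfies A2, and it satisfies A1 with $\bar s$ a multiple of $(1+|\xi|)^{-D(q+1)}$.

\emph{What the likelihoods reveal.} At each chain site, let $\bar y$ be the sum of the observations divided by $\sqrt{n_s}$. Under $k_{t,\epsilon}$, the chains, the contrasts within sites and the remaining observations are independent. The last two have laws which do not depend on $\epsilon$. On a chain of type $t'$, the covariance of $(\bar y_0,\dots,\bar y_r)$ is tridiagonal. Its diagonal entries are $2r+1$, and its $(a-1,a)$ entry is $\epsilon_a1\{t'_a=t_a\}$. Consider
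\begin{equation}\label{eq:walsh}
2^{-r}\sum_\epsilon\epsilon_1\cdots\epsilon_r\,\Lcal_{t,\epsilon},
\end{equation}
where $\Lcal_{t,\epsilon}$ is the log marginal likelihood under $k_{t,\epsilon}$.

The log density of a chain of type $t'\ne t$ does not involve one of the signs, so it contributes nothing to \eqref{eq:walsh}. A chain of type $t$ has covariance $D_\epsilon CD_\epsilon$, where $C$ is the covariance with all signs positive and $D_\epsilon=\operatorname{diag}(1,\epsilon_1,\epsilon_1\epsilon_2,\dots,\epsilon_1\cdots\epsilon_r)$. Its determinant does not depend on $\epsilon$. In its quadratic form, only the entries $(0,r)$ and $(r,0)$ carry the product of all the signs. Thus \eqref{eq:walsh} equals $-[C^{-1}]_{0r}Y_t$, where
\[
Y_t=\sum_{\text{chains of type }t}\bar y_0\bar y_r .
\]
By the cofactor formula and Hadamard's inequality, $|[C^{-1}]_{0r}|=1/\det C\ge1/H$. Estimates of all the $\Lcal_{t,\epsilon}$ to within $1$ therefore determine every $Y_t$ to within $H$.

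\emph{Counting.} Condition on the function $f$ which generated the data, and on the randomness of the summary. The variables $\bar y$ are then independent Gaussians of unit variance, so the $Y_t$ are independent. Given the values $\bar y_0$ as well, $Y_t$ is Gaussian with variance $\sum\bar y_0^2$. This sum stochastically dominates a $\chi^2_{n_c}$ variable, whose reciprocal has mean $1/(n_c-2)$. So $Y_t$ lies in any fixed interval of length $2H$ with probability at most
\[
\frac{2H}{\sqrt{2\pi}}\,\E\Big[\Big(\sum\bar y_0^2\Big)^{-1/2}\Big]\le\frac H{\sqrt{n_c-2}}=\frac14 .
\]
A fixed bit string specifies one such interval for each of the $m_N$ types. It therefore gives correct estimates with probability at most $4^{-m_N}$. A union bound over the $2^b$ strings completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By adding zero rows to $A$, we may take $M=\lfloor cN^{\min\{1,2/(2q+1)\}}\rfloor$. For small $c$ and large $N$ we have $M\ge3$ and $8M+2\le N$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $K$, and put $\lambda_+=\lambda_{2M+1}$ and $\lambda_-=\lambda_{N-2M}$.

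\emph{Small eigenvalues.} Choose an integer $R$ of order $N^{1/D}$ with $2(64R+1)^D\le N/4$. The part of $K$ which comes from $|\xi|>R$ has trace at most $\beta NR^{-qD}$. Let the unit vector $v$ be orthogonal to the top $\lfloor N/4\rfloor$ eigenvectors of that part, and to the grid vectors. By \eqref{eq:low}, $v^\top Kv\le\beta N4^{D-16R}+4\beta R^{-qD}$. We have imposed at most $N/2$ real constraints, so $\lambda_-\le C_1N^{-q}$.

\emph{Large eigenvalues.} Take a smooth $\phi$ supported in $(0,1)^D$ and equal to $1$ on $[1/4,3/4]^D$. For a positive integer $l\le N^{1/D}/(2C_0)$, let
\[
\varphi(x)=\sum_{j\in\{0,\dots,l-1\}^D}a_j\phi(lx-j),\qquad v=[\varphi(x_n)]_n .
\]
The assumption on the inputs gives $\|v\|^2\ge c'Nl^{-D}\|a\|^2$. The bumps have disjoint supports, so the Sobolev norms satisfy $\|\varphi\|_{H^t}^2\le Cl^{2t-D}\|a\|^2$ for integer $t\ge0$. H\"older's inequality extends this to real $t\ge0$. Taking $t=D(q+1)/2$ gives $\int|\hat\varphi|^2/s\le Cl^{qD}\|a\|^2$. By Fourier inversion and Cauchy--Schwarz,
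\[
\|v\|^4=\Big|\int\hat\varphi(\xi)\,v^\top e_\xi\,d\xi\Big|^2\le Cl^{qD}\|a\|^2\;v^\top Kv .
\]
Thus $v^\top Kv\ge c''Nl^{-D(q+1)}\|v\|^2$ on a space of dimension $l^D$. For small $c$ we may take $l=\lceil(2M+1)^{1/D}\rceil$, which gives
\[
\lambda_+\ge c_1NM^{-(q+1)}.
\]
The constants $c_1,C_1$ do not depend on $c$. Since $M\le cN$, we have $\lambda_+\ge2\lambda_-$ once $c$ is small.

\emph{Reduction to two variables.} Write $\Sigma=K+\sigma^2I$ and $y=\Sigma^{1/2}g$, with $g$ standard Gaussian. Then $\Lcal$ is a constant minus $\|g\|^2/2$, and $\|y\|^2=g^\top\Sigma g$.

For each $j\le2M$, the plane spanned by eigenvectors $j$ and $4M+2-j$ contains a unit vector on which the form $\Sigma$ equals $\sigma^2+\lambda_+$. Together with eigenvector $2M+1$, these vectors span a space of dimension $2M+1$ on which $v^\top\Sigma v=(\sigma^2+\lambda_+)\|v\|^2$. Choose in it a subspace $V_+$ of dimension $M+1$ which is annihilated by $A\Sigma^{1/2}$. The last $4M+1$ eigenvectors give a subspace $V_-$ in the same way, with $\lambda_-$ in place of $\lambda_+$. The two subspaces are orthogonal, both in the usual sense and with respect to $\Sigma$.

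Decompose $g=g_0+g_++g_-$ orthogonally, with $g_\pm\in V_\pm$. Condition on $g_0$. Condition also on the component of $g_\pm$ along the projection of $\Sigma g_0$ onto $V_\pm$, or along a fixed direction in $V_\pm$ if that projection vanishes. This fixes $Ay$ and all cross terms in $g^\top\Sigma g$. The squared norms of the remaining parts of $g_\pm$ are independent $\chi^2_M$ variables. Let $X_\pm$ be these variables minus their mode, and put
\[
\theta=\frac{\sigma^2+\lambda_-}{\sigma^2+\lambda_+}\in(0,1),\qquad w=X_++\theta X_- .
\]
Conditionally, $\|y\|^2$ is a function of $w$, while $\Lcal$ is a constant minus $w/2+(1-\theta)X_-/2$. The event in the theorem therefore confines $X_-$ to an interval of length $4/(1-\theta)$ which is determined by $w$.

\emph{Anti-concentration.} The density $\pi$ of $X_\pm$ is unimodal with mode $0$, and Stirling's inequality gives $\pi(0)\le M^{-1/2}$. If $w\ge0$, then for any $x$ at least one of $x$ and $w-\theta x$ is at least $w/2$. If $w<0$, at least one is at most $w/2$. So the joint density of $(X_-,w)$ satisfies $\pi(x)\pi(w-\theta x)\le\pi(0)\pi(w/2)$. Integrating over the interval, and then over $w$, bounds the probability of the event by
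\[
\frac{8}{(1-\theta)\sqrt M}\le\frac{16}{\sqrt M}\Big(1+\frac{\sigma^2}{\lambda_+}\Big)\le\frac{16}{\sqrt M}+\frac{16\sigma^2M^{q+1/2}}{c_1N}\le\frac{16}{\sqrt M}+\frac{16\sigma^2c^{q+1/2}}{c_1}.
\]
This is at most $1/2$ for small $c$ and large $N$.
\end{proof}

\end{document}
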